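\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title[Lowering the Horizon]{Lowering the Horizon: Order-Optimal Accuracy of Block Gossip with Uncorrelated Edge Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under random edge errors, the mean square error of block gossip settles at a level called the convergence horizon. We determine, up to absolute constants, how small this horizon can be made when the errors are uncorrelated with unit variance and the blocks and their sampling frequencies are chosen freely. On every connected simple graph the answer is $\sum_v 1/\deg(v)$, regardless of bottlenecks. This can be smaller than the bound of Haddock, Jarman and Yap by a factor of order $n^3$ on $n$ nodes. We also determine the optimal order for independent edge set, path, clique and tree blocks. If blocks may be disconnected, a horizon within $O(\log^8 n)$ of the optimum is compatible with the best rate their general bound can certify, up to a factor $32$. For forest blocks we prove a tradeoff between speed and accuracy: for each fixed integer $h\ge2$, horizon $O(n^{1/h})$ forces rate $O(n^{1-h})$, and this is sharp on a family of complete graphs.
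\end{abstract}

\maketitle

\section{Introduction}

Suppose that the nodes of a network each hold a number and wish to agree on the mean, but that communication along every edge is slightly corrupted. In the \emph{block gossip} method, each iteration activates a random set of edges, and the nodes of each activated component try to equalize their values. Fresh errors enter at every step, so the nodes never agree exactly. Their total mean square error tends to a limit, the \emph{convergence horizon}.

Haddock, Jarman and Yap~\cite{HJY} introduced this noise model and bounded its horizon for an arbitrary covering of the edges by blocks. For errors of unit variance, their bound is at least the number of edges divided by the algebraic connectivity. It suggests that dense networks with bottlenecks are very sensitive to noise. We ask how small the horizon can really be made by a good choice of blocks.

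Consider two cliques on $n/2$ nodes joined by one edge. The bound of~\cite{HJY} is of order at least $n^3$ for every covering. Pairwise gossip has horizon $(n-1)/2$, and activating the whole graph at once gives horizon at least $n/4$. Yet a suitable covering has bounded horizon. We show that this is an instance of a general law: up to constants, the best horizon depends only on the degree sequence.

\subsection{Contributions}

Throughout, the graph is connected and simple, edge errors are uncorrelated with unit variance, and a covering may repeat a block.
\begin{itemize}
\item We prove that the smallest horizon has order $\sum_v1/\deg(v)$. We give matching upper and lower bounds, on every graph, for independent edge set, path, clique and tree blocks as well.
\item We construct a covering by possibly disconnected blocks whose horizon is within $O(\log^8n)$ of optimal. Its rate is at least $1/32$ of any rate that the general bound of~\cite{HJY} certifies. The main tool is an expander decomposition in which each surviving node keeps an $\Omega(1/\log n)$ fraction of its original degree.
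\item Without noise, a connected block can be replaced by a spanning tree at no cost~\cite[Lemma 3.1]{HJY}. We show that with noise the restriction to trees can be very expensive: polylogarithmic horizon forces superpolynomial convergence time.
\end{itemize}

\subsection{Organization}

Sections~\ref{subsec:notation}--\ref{subsec:related} contain the model, the main theorems and related work. Section~\ref{sec:horizon} relates the horizon to the degrees inside the blocks. Section~\ref{sec:sampling} treats each class of blocks in turn. Section~\ref{sec:fast} constructs coverings that are both fast and accurate, and Section~\ref{sec:forest} proves the tradeoff for forests.

\subsection{Notation and Definitions}\label{subsec:notation}

Let $\cG=(\cV,\cE)$ be a connected simple graph with $n\ge2$ nodes, maximum degree $\Delta$, incidence matrix $\ve Q$, Laplacian $\ve L=\ve Q^\top\ve Q$ and algebraic connectivity $\alpha(\cG)$. We write $\lambda_{\min+}$ for the smallest nonzero eigenvalue, $\preceq$ for the positive semidefinite order, and $\ve e_v$ for a coordinate vector. Implied constants are absolute unless stated otherwise.

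A \emph{block} is a nonempty set $\tau\subseteq\cE$. We let $\cV_\tau$ be the set of nodes it meets, $\deg_\tau(v)$ the number of its edges at $v$, and $\ve Q_\tau$ the corresponding rows of $\ve Q$. Put
\[
\ve L_\tau=\ve Q_\tau^\top\ve Q_\tau,\qquad \ve P_\tau=\ve Q_\tau^\dagger\ve Q_\tau,\qquad \ve\Pi_\tau=\ve I-\ve P_\tau,\qquad a_\tau(v)=(\ve L_\tau^\dagger)_{vv}.
\]
The orthogonal projector $\ve\Pi_\tau$ averages a vector over each component of $\tau$.

\begin{definition}
A \emph{row covering} is a list $T=(\tau_1,\dots,\tau_d)$ of blocks, not necessarily distinct, whose union is $\cE$. It is a $(d,\alpha,\beta,r,R)$ row covering if the nonzero eigenvalues of all the $\ve L_{\tau_i}$ lie in $[\alpha,\beta]$, and $r$ and $R$ are the least and greatest numbers of blocks containing an edge.
\end{definition}

We usually describe a covering by giving its blocks positive rational weights; clearing denominators produces the list. Our lower bounds apply in particular to coverings without repetition.

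Starting from $\ve c_0=\ve c$, the noisy block gossip method of~\cite[Section 4.2]{HJY} performs
\begin{equation}\label{eq:update}
\ve c_k=\ve c_{k-1}+\ve Q_\tau^\dagger\big((\ve m_k)_\tau-\ve Q_\tau\ve c_{k-1}\big).
\end{equation}
At each step $\tau$ is drawn independently and uniformly from $T$. The error vectors $\ve m_k$ are i.i.d., independent of the blocks, with mean zero and covariance $\ve I$. Let $\ve c^*$ be the constant vector with the same mean as $\ve c$. The \emph{horizon} and the \emph{rate} of $T$ are
\[
H(T)=\lim_{k\to\infty}\E\norm{\ve c_k-\ve c^*}^2,\qquad \gamma(T)=\lambda_{\min+}(\E\ve P_\tau).
\]
Section~\ref{sec:horizon} shows that the limit exists, does not depend on $\ve c$, and satisfies
\begin{equation}\label{eq:finite}
\E\norm{\ve c_k-\ve c^*}^2\le(1-\gamma(T))^k\norm{\ve c-\ve c^*}^2+H(T).
\end{equation}
If $\ve c-\ve c^*$ is an eigenvector for $\gamma(T)$, then $\E\ve c_k-\ve c^*=(1-\gamma(T))^k(\ve c-\ve c^*)$. So a small rate really does mean slow convergence.

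Finally, let $\omega(v)$ be the number of nodes in a largest clique containing $v$. For an ordering $\pi$ of $\cV$, let $\deg^-_\pi(v)$ be the number of neighbors preceding $v$. Define
\[
B(\cG)=\sum_v\frac1{\deg(v)},\qquad
B_{\rm cl}(\cG)=\sum_v\frac1{\omega(v)},\qquad
B_{\rm tr}(\cG)=\min_\pi\sum_v\frac1{1+\deg^-_\pi(v)}.
\]
All three are at least $1$.

\subsection{Main Results}

In our notation, \cite[Corollary 4.3]{HJY} is the inequality~\eqref{eq:finite} with $\gamma(T)$ and $H(T)$ replaced by the left-hand sides of
\begin{equation}\label{eq:HJY}
\frac{r\alpha(\cG)}{\beta d}\le\frac{\alpha(\cG)}{\Delta}
\qquad\text{and}\qquad
\frac{\beta R\,|\cE|}{\alpha r\,\alpha(\cG)}\ge\frac{|\cE|}{\alpha(\cG)}\ge\frac{n-1}2 .
\end{equation}
The first inequality follows from the diagonal entries of $r\ve L\preceq\sum_i\ve L_{\tau_i}\preceq\beta d\,\ve I$, and the last from $\tr\ve L=2|\cE|$. Our first result gives the true order of the best horizon.

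\begin{theorem}\label{thm:main}
Let $\cG$ be a connected simple graph. Every row covering satisfies $H(T)\ge B(\cG)/4$, and some row covering by connected subgraphs satisfies $H(T)=O(B(\cG))$.

For a restricted class of blocks, let $H^*$ be the infimum of $H(T)$ over row coverings from that class.
\begin{enumerate}
\item For independent edge sets, $H(T)=(n-1)/2$ for every covering.
\item For paths, $2n/9\le H^*\le(n-1)/2$.
\item For cliques, $\frac14B_{\rm cl}(\cG)\le H^*\le15B_{\rm cl}(\cG)$.
\item For trees, $\frac14B_{\rm tr}(\cG)\le H^*\le15B_{\rm tr}(\cG)$.
\end{enumerate}
\end{theorem}

The coverings by connected subgraphs, cliques and trees in the proof use widely separated weights and may converge extremely slowly. The next result removes this defect at a polylogarithmic cost in accuracy.

\begin{theorem}\label{thm:fast}
Every connected simple graph has a row covering $T$, whose blocks need not be connected, such that
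\[
\gamma(T)\ge\frac{\alpha(\cG)}{32\Delta}\qquad\text{and}\qquad H(T)=O\big(B(\cG)\log^8n\big).
\]
\end{theorem}

By~\eqref{eq:HJY}, this rate is at least $1/32$ of the rate $r\alpha(\cG)/(\beta d)$ certified for any covering. On a $\Delta$-regular graph, the horizon improves on that of independent edge set gossip by a factor $\Omega(\Delta/\log^8n)$. No such theorem holds for blocks without cycles.

\begin{theorem}\label{thm:forest}
Let $T$ be a row covering of a connected simple graph in which every block is a forest, and let $K=\lceil32H(T)\rceil$. Then
\begin{equation}\label{eq:forest}
\gamma(T)\le\prod_{i\ge1:\;K^i\le n}\left\lfloor\frac n{K^i}\right\rfloor^{-2}.
\end{equation}
Conversely, for all integers $s,h\ge2$, the complete graph on $n=s^h$ nodes has a row covering by stars with $H(T)\le10h\,n^{1/h}$ and $\gamma(T)\ge n^{1-h}/6$.
\end{theorem}

\begin{remark}
Fix $A>0$ and an integer $h\ge2$, and let implied constants here depend on them. If a forest covering has $H(T)\le An^{1/h}$, the first $h-1$ factors of~\eqref{eq:forest} give $\gamma(T)=O(n^{1-h})$. This matches the construction. If $H(T)\le(\log n)^A$, the factors with $K^i\le\sqrt n$ give $\gamma(T)\le n^{-\Omega(\log n/\log\log n)}$ for large $n$. In contrast, the complete graph used as a single block has $\gamma(T)=1$ and $H(T)<1$.
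\end{remark}

\begin{remark}
The situation is different for a \emph{constant} error $\ve m$. Take $\ve m=\ve Q\ve x$, where $\ve x$ is an eigenvector of $\ve L$ for $\alpha(\cG)$. For every covering the iterates tend to $\ve c^*+\ve x$, and $\norm{\ve x}^2=\norm{\ve m}^2/\alpha(\cG)$. This equals the horizon bound of~\cite[Corollary 4.1]{HJY} for a partition into independent edge sets.
\end{remark}

\subsection{Related Work}\label{subsec:related}

\textbf{Block gossip and block Kaczmarz.} The spectral analysis of randomized gossip goes back to Boyd et al.~\cite{BGPS}. Loizou and Richt\'arik~\cite{LR} identified block gossip with the block Kaczmarz method analyzed by Needell and Tropp~\cite{NT}. The closest work to ours is~\cite{HJY}, from which we take the noise model, row coverings and the classes of blocks. We know of no earlier work that determines the best horizon over coverings.

\textbf{Consensus with noise.} Xiao, Boyd and Kim~\cite{XBK} minimized the steady-state deviation over edge weights when noise is added at the nodes. For such models the deviation is described by eigenvalues, resistances or hitting times~\cite{BJMP,JO}, and randomized updates are treated in~\cite{VFP}. The covariance recursion we use is standard in this literature. In~\eqref{eq:update}, however, the blocks determine the injected noise as well as the averaging. For the single block $\cE$ the horizon is $\tr\ve L^\dagger$, and a lower bound on this trace by inverse degrees is known~\cite{ZT}. Our general lower bound is a simple extension of that estimate. The main new point is that it can be attained on every graph. Decreasing step sizes give another way to suppress noise~\cite{RW}; our lower bounds concern only the unrelaxed update~\eqref{eq:update}.

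\textbf{Graph decompositions.} Theorem~\ref{thm:main} uses the effective resistance decomposition of Alev, Anari, Lau and Oveis Gharan~\cite{AALO}. Lemma~\ref{lem:decomp} combines recursive sparse cuts~\cite{KVV} with a PageRank vector, an object familiar from local partitioning~\cite{ACL}. Removing nodes of low degree during a decomposition is also standard; see~\cite{AALO,Bern}. In~\cite[Theorem 5.3]{Bern}, the minimum degree of each piece is compared with the average degree of that piece. We instead need to compare each node's degree with its own degree in the original graph.

\section{The Horizon of a Row Covering}\label{sec:horizon}

The error $\ve y_k=\ve c_k-\ve c^*$ obeys $\ve y_k=\ve\Pi_\tau\ve y_{k-1}+\ve Q_\tau^\dagger(\ve m_k)_\tau$. Given $\tau$, the last term has covariance $\ve L_\tau^\dagger$. Split $\ve y_k$ into the noiseless iterate started at $\ve y_0$ and the noisy iterate started at $\ve 0$. Given the blocks, the first is deterministic and the second has mean zero, so their mean square norms add.

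The kernel of $\E\ve P_\tau$ is spanned by $\ve 1$. Hence the first part has mean square norm at most $(1-\gamma(T))^k\norm{\ve y_0}^2$. The covariance of the second satisfies
\begin{equation}\label{eq:cov}
\ve C_0=\ve 0,\qquad\ve C_{k+1}=\E\big[\ve\Pi_\tau\ve C_k\ve\Pi_\tau+\ve L_\tau^\dagger\big].
\end{equation}
We write $\E_v$ for expectation over a random block conditioned on $v\in\cV_\tau$.

\begin{lemma}\label{lem:cov}
The matrices $\ve C_k$ increase to a limit $\ve C$. Thus $H(T)=\tr\ve C$ and~\eqref{eq:finite} holds. Moreover:
\begin{enumerate}
\item If $\ve X\succeq0$ and $\E[\ve X-\ve\Pi_\tau\ve X\ve\Pi_\tau-\ve L_\tau^\dagger]\succeq0$, then $\ve C\preceq\ve X$. In particular, $\ve C\preceq\ve I/\alpha$.
\item For every node $v$,
\begin{equation}\label{eq:last}
\ve C_{vv}=\E_v\big[\ve u^\top\ve C\ve u+a_\tau(v)\big],
\end{equation}
where $\ve u=\ve\Pi_\tau\ve e_v$ is the uniform probability vector on the component of $v$ in $\tau$.
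\end{enumerate}
\end{lemma}

\begin{proof}
The map in~\eqref{eq:cov} preserves the order $\preceq$. By induction, $\ve C_k\preceq\ve C_{k+1}\preceq\ve X$ for any $\ve X$ as in (1). The matrix $\ve I/\alpha$ qualifies because $\ve L_\tau^\dagger\preceq\ve P_\tau/\alpha$. So the limit exists and is a fixed point of~\eqref{eq:cov}. In the $(v,v)$ entry of the fixed point equation, a block with $v\notin\cV_\tau$ contributes exactly $\ve C_{vv}$. Cancelling these terms gives~\eqref{eq:last}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\deg_\tau(v)=k\ge1$, and suppose that $\ve L_\tau^\dagger\preceq\Lambda\ve I$ with $\Lambda\ge1$. Then
\[
\frac1{4k}\le\frac k{(k+1)^2}\le a_\tau(v)\le\frac{4\Lambda}k.
\]
If $\tau$ is a forest, each of its components contains at most one node with $a_\tau<1/4$.
\end{lemma}

\begin{proof}
The component of $v$ has at least $k+1$ nodes, so $(\ve P_\tau)_{vv}\ge k/(k+1)$. By Cauchy--Schwarz, $(\ve P_\tau)_{vv}^2\le(\ve L_\tau)_{vv}(\ve L_\tau^\dagger)_{vv}=k\,a_\tau(v)$. This gives the lower bound.

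Let $\ve z$ be the uniform probability vector on the $k$ neighbors of $v$ in $\tau$. Then $\ve e_v-\ve z=\ve Q_\tau^\top\ve t$, where $\ve t$ has $k$ nonzero entries, each $\pm1/k$. Since $\ve Q_\tau\ve L_\tau^\dagger\ve Q_\tau^\top$ is an orthogonal projector, $(\ve e_v-\ve z)^\top\ve L_\tau^\dagger(\ve e_v-\ve z)\le1/k$. Also $\ve z^\top\ve L_\tau^\dagger\ve z\le\Lambda/k$. The triangle inequality gives $a_\tau(v)\le(1+\sqrt\Lambda)^2/k\le4\Lambda/k$.

For distinct nodes $u,v$ of a tree, the effective resistance $(\ve e_u-\ve e_v)^\top\ve L_\tau^\dagger(\ve e_u-\ve e_v)$ equals their distance. Hence $\sqrt{a_\tau(u)}+\sqrt{a_\tau(v)}\ge1$.
\end{proof}

\begin{proposition}\label{prop:Phi}
Let $T$ be a $(d,\alpha,\beta,r,R)$ row covering, and put $\Phi(T)=\sum_v\E_v[1/\deg_\tau(v)]$. Then
\[
\tfrac14\Phi(T)\le\sum_v\E_v[a_\tau(v)]\le H(T)\le5\max\{1,1/\alpha\}\,\Phi(T).
\]
\end{proposition}

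\begin{proof}
Let $\Lambda=\max\{1,1/\alpha\}$. In~\eqref{eq:last} we have $0\le\ve u^\top\ve C\ve u\le\Lambda\norm{\ve u}^2\le\Lambda/\deg_\tau(v)$. Apply Lemma~\ref{lem:local} and sum over $v$.
\end{proof}

Since $\deg_\tau(v)\le\deg(v)$, we obtain the bound $H(T)\ge B(\cG)/4$ of Theorem~\ref{thm:main}.

\section{Optimal Block Sampling}\label{sec:sampling}

We now prove the rest of Theorem~\ref{thm:main}. Several constructions use \emph{geometric weights}: the $i$th block of a list receives weight $(n+1)^{-i}$, for $i=1,2,\dots$. The blocks after any given one then have at most $1/n$ times its weight in total. Conditioned on $v\in\cV_\tau$, the sampled block is therefore the first one containing $v$, except with probability at most $1/n$. We also use that the nonzero Laplacian eigenvalues of stars and cliques are at least $1$.

\subsection{Independent edge set blocks}

Here $\ve L_\tau^\dagger=\ve P_\tau/2$, so $\ve X=\frac12(\ve I-\ve 1\ve 1^\top/n)$ is a fixed point of~\eqref{eq:cov}. The matrices $\ve X-\ve C_k$ follow the noiseless recursion, are positive semidefinite, and annihilate $\ve 1$. Their traces are thus at most $(1-\gamma(T))^k\tr\ve X$. It follows that $\ve C=\ve X$ and $H(T)=(n-1)/2$.

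\subsection{Path blocks}

Degrees in a path are $1$ or $2$, so Lemma~\ref{lem:local} gives $a_\tau(v)\ge2/9$ on $\cV_\tau$. Hence $H(T)\ge2n/9$. The covering by single edges has horizon $(n-1)/2$.

\subsection{Clique blocks}

The lower bound follows from Proposition~\ref{prop:Phi}, because $\deg_\tau(v)<\omega(v)$. For the upper bound, list all cliques with at least two nodes in order of nonincreasing size, and use geometric weights. Then
\[
\Phi(T)\le\sum_v\Big(\frac1{\omega(v)-1}+\frac1n\Big)\le3B_{\rm cl}(\cG),
\]
and Proposition~\ref{prop:Phi} applies with $\alpha=1$.

\subsection{Tree blocks}

For the upper bound, fix an ordering $\pi$ attaining $B_{\rm tr}(\cG)$. Go through the nodes in this order. For each node that has an earlier neighbor, list the star joining it to all its earlier neighbors. Then list all single edges, and use geometric weights. If $\deg_\pi^-(v)\ge1$, the first block containing $v$ is its own star. Thus
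\[
\Phi(T)\le\sum_v\frac1{\max\{1,\deg^-_\pi(v)\}}+1\le3B_{\rm tr}(\cG),
\]
and $H(T)\le15B_{\rm tr}(\cG)$.

For the lower bound, let $T$ be any covering by trees, and draw independent blocks $\sigma_1,\sigma_2,\dots$ from it. Let $t(v)$ be the first index with $v\in\cV_{\sigma_{t(v)}}$, and put $A_v=a_{\sigma_{t(v)}}(v)$. Then $\E A_v=\E_v[a_\tau(v)]$. Let $\pi$ order the nodes by increasing $t(v)$, breaking ties by decreasing $A_v$.

Suppose that $A_v<1/4$, and let $u$ be a neighbor of $v$ in $\sigma_{t(v)}$. Either $t(u)<t(v)$, or $t(u)=t(v)$ and $A_u\ge1/4$ by Lemma~\ref{lem:local}. In both cases $u$ precedes $v$, so the same lemma gives $A_v\ge1/(4\deg_\pi^-(v))$. Consequently $A_v\ge1/(4+4\deg_\pi^-(v))$ for every node, and
\[
H(T)\ge\E\sum_vA_v\ge\tfrac14B_{\rm tr}(\cG).
\]

\begin{remark}
Under a uniformly random ordering, $\deg_\pi^-(v)$ is uniform on $\{0,\dots,\deg(v)\}$, as in the usual proof of the Caro--Wei bound. Hence $B_{\rm tr}(\cG)\le(1+\ln(\Delta+1))B(\cG)$. The logarithm is needed: the complete graph has $B_{\rm tr}=\sum_{j\le n}1/j$ and $B\le2$.
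\end{remark}

\subsection{Arbitrary connected subgraph blocks}

To remove the logarithm, we grow the stars from subgraphs of small effective resistance. We use the following consequence of~\cite[Theorem 3]{AALO}, obtained by fixing the parameter of that theorem at a large constant.

\begin{fact}\label{fact:AALO}
The nodes of any graph with $N$ nodes and $M\ge1$ edges can be partitioned so that at most $M/2$ edges join different parts, and any two nodes in the same part have effective resistance $O(N/M)$ in the subgraph induced by that part.
\end{fact}

Some part contains an edge. Let $\sigma$ be its edge set, which is connected. For $v\in\cV_\sigma$, the vector $\ve P_\sigma\ve e_v$ is the average of $\ve e_v-\ve e_u$ over $u\in\cV_\sigma$. By convexity, $a_\sigma(v)$ is at most the largest resistance. So there is an absolute constant $K_0\ge8$ with the following property: for $k\ge1$, every graph of minimum degree at least $k/2$ contains a connected block $\sigma$ with
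\begin{equation}\label{eq:seed}
a_\sigma(v)\le K_0/k\qquad(v\in\cV_\sigma).
\end{equation}
Such a block may have very small nonzero eigenvalues, so Proposition~\ref{prop:Phi} will not suffice.

Let $\kappa(v)$ be the \emph{core number} of $v$, the largest $k$ such that $v$ lies in a subgraph of minimum degree at least $k$. Then $v$ has at least $\kappa(v)$ neighbors $u$ with $\kappa(u)\ge\kappa(v)$.

\begin{lemma}\label{lem:core}
We have $\sum_v1/\kappa(v)\le2B(\cG)$.
\end{lemma}

\begin{proof}
The nodes can be ordered so that $\kappa$ is nondecreasing and each $v$ has at most $\kappa(v)$ later neighbors. Indeed, let $k$ be the least core number among the nodes not yet listed. These nodes induce a graph with a node of degree at most $k$. That node has core number $k$, and we list it next. Charging each edge to its earlier endpoint gives
\[
\sum_v\frac{\deg(v)}{\kappa(v)^2}=\sum_{uv\in\cE}\Big(\frac1{\kappa(u)^2}+\frac1{\kappa(v)^2}\Big)\le2\sum_v\frac1{\kappa(v)}.
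\]
By Cauchy--Schwarz, $(\sum_v1/\kappa(v))^2\le B(\cG)\sum_v\deg(v)/\kappa(v)^2$. The lemma follows.
\end{proof}

Together with Lemma~\ref{lem:core}, the next proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}
Some row covering by connected subgraphs satisfies $\ve C_{vv}=O(1/\kappa(v))$ for all $v$ simultaneously.
\end{proposition}

\begin{proof}
\emph{The blocks.} We assign to each node a block, called its \emph{owner}. While some node has no owner, let $k$ be the largest core number of such a node, and let $Z$ be the set of unowned nodes with core number $k$. All owned nodes have core number at least $k$. There are two cases.
\begin{itemize}
\item Some $v\in Z$ has at least $k/2$ owned neighbors. Create a star joining $v$ to $\lceil k/2\rceil$ of them. This star owns $v$.
\item Otherwise $Z$ induces a graph of minimum degree at least $k/2$. Create a block in this graph satisfying~\eqref{eq:seed}, and call it a \emph{seed}. It owns all its nodes.
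\end{itemize}
The seeds are node-disjoint. If $\tau$ owns $v$, then all nodes of $\tau$ have core number at least $\kappa(v)$. By~\eqref{eq:seed} and Lemma~\ref{lem:local}, we also have
\begin{equation}\label{eq:owner}
a_\tau(v)\le\frac{K_0}{\kappa(v)},\qquad\frac1{|\cV_\tau|}\le4a_\tau(v)\le\frac{4K_0}{\kappa(v)}.
\end{equation}

Give each seed weight $1$. List the stars in order of creation, followed by all single edges, and give this list geometric weights. Its total weight is at most $1/n\le1/2$. A node lies in no block created before its owner, and in no seed other than its owner. So, conditioned on $v\in\cV_\tau$, the sampled block owns $v$ except with probability at most $1/n$.

\emph{A bound on the covariance.} Let $\ve\Gamma=\sum_\sigma\ve L_\sigma^\dagger$, summed over the seeds. Then $\ve\Gamma_{uu}\le K_0/\kappa(u)$ for all $u$, and $\ve\Gamma_{uu}=0$ outside the seeds. We claim that
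\[
\ve C\preceq\ve X:=2\ve\Gamma+9K_0\ve I .
\]
For a seed $\sigma$, disjointness gives $\ve\Pi_\sigma\ve\Gamma\ve\Pi_\sigma=\ve\Gamma-\ve L_\sigma^\dagger$. Therefore
\begin{equation}\label{eq:gain}
\ve X-\ve\Pi_\sigma\ve X\ve\Pi_\sigma-\ve L_\sigma^\dagger\succeq\ve L_\sigma^\dagger.
\end{equation}
Any other block $\tau$ satisfies $\sum_{u\in\cV_\tau}\ve\Gamma_{uu}\le2K_0$. This is clear for a single edge. For a star, the center contributes $0$ and each of the $\lceil k/2\rceil$ leaves contributes at most $K_0/k$. Bounding the norm of a principal submatrix by its trace, we get $\ve P_\tau\ve\Gamma\ve P_\tau\preceq2K_0\ve P_\tau$. Since $\ve\Pi_\tau\ve\Gamma\ve\Pi_\tau\preceq2\ve\Gamma+2\ve P_\tau\ve\Gamma\ve P_\tau$ and $\ve L_\tau^\dagger\preceq\ve P_\tau$,
\begin{equation}\label{eq:loss}
\ve X-\ve\Pi_\tau\ve X\ve\Pi_\tau-\ve L_\tau^\dagger\succeq-2\ve\Gamma+(9K_0-8K_0-1)\ve P_\tau\succeq-2\ve\Gamma.
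\end{equation}
The weighted sum of~\eqref{eq:gain} is at least $\ve\Gamma$, and that of~\eqref{eq:loss} is at least $-\ve\Gamma$. Lemma~\ref{lem:cov}(1) proves the claim.

\emph{The error at a node.} Insert $\ve C\preceq\ve X$ into~\eqref{eq:last}. By convexity, $\ve u^\top\ve\Gamma\ve u\le\max_{u\in\cV_\tau}\ve\Gamma_{uu}$. If $\tau$ owns $v$, then~\eqref{eq:owner} gives
\[
\ve u^\top\ve C\ve u+a_\tau(v)\le\frac{2K_0}{\kappa(v)}+\frac{9K_0}{|\cV_\tau|}+\frac{K_0}{\kappa(v)}\le\frac{3K_0+36K_0^2}{\kappa(v)}.
\]
For any other block containing $v$, the left side is at most $12K_0$. These blocks have total conditional probability at most $1/n\le1/\kappa(v)$. Hence $\ve C_{vv}=O(1/\kappa(v))$.
\end{proof}

\section{Multiple Subgraph Blocks}\label{sec:fast}

In this section we prove Theorem~\ref{thm:fast}. Set
\[
\ell=\log_2(2n),\qquad\eta=\frac1{400\ell},\qquad B=B(\cG).
\]
Proposition~\ref{prop:Phi} calls for blocks with no tiny nonzero eigenvalues in which nodes keep much of their degree. Deleting sparse cuts gives the first property, and discarding nodes that have lost too many edges gives the second. The difficulty is that discarding a node of high degree can start a cascade among nodes of low degree. We control the cascade with a nearly harmonic node weight.

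\subsection{A decomposition that preserves degrees}

We use Cheeger's inequality for reversible chains~\cite{SJ} in the following form. It is obtained by applying the inequality to the chain with transition probabilities $\xi_{uv}/(4b_u)$.

\begin{fact}\label{fact:cheeger}
Consider a graph on a node set $S$, with edge capacities $\xi_{uv}\ge0$ and node weights $b_v>0$ such that $\sum_u\xi_{uv}\le4b_v$. Suppose that every cut $(A,S\setminus A)$ has capacity at least $\phi\min\{b(A),b(S\setminus A)\}$. Then, for all $\ve x$,
\[
\sum_{\text{edges }uv}\xi_{uv}(x_u-x_v)^2\ge\frac{\phi^2}8\min_t\sum_{v\in S}b_v(x_v-t)^2 .
\]
\end{fact}

\begin{lemma}\label{lem:decomp}
There is an absolute constant $c_0>0$ with the following property. Let $(\cV',\cE')$ be a subgraph of $\cG$ without isolated nodes, with degrees $\deg'$. Let $w:\cE'\to[0,1]$ have total weight $\bar w\ge1$, and put $\theta=\min\{1,\bar w/|\cV'|\}$. Then some $\tau\subseteq\cE'$ satisfies
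\begin{enumerate}
\item $w(\tau)\ge\frac34\bar w$;
\item $\deg_\tau(v)\ge\eta\deg'(v)$ for all $v\in\cV_\tau$;
\item $\lambda_{\min+}(\ve L_\tau)\ge c_0\theta/\ell^5$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Node weights.} Let $w_v=\sum_{e\ni v}w_e$ and $g_v=(w_v+\theta)/\deg'(v)$. Then $n^{-2}\le g_v\le2$ and $\sum_v\deg'(v)g_v\le3\bar w$. Let $\mathcal A$ be the operator that averages a function over the neighbors of each node in $(\cV',\cE')$, and define
\[
f=\eta\sum_{t\ge0}(1-\eta)^t\mathcal A^tg,\qquad\text{so that}\qquad f=\eta g+(1-\eta)\mathcal Af .
\]
Put $b_v=\deg'(v)f_v$. The operator $\mathcal A$ preserves upper bounds, lower bounds and degree-weighted sums. Hence
\[
n^{-2}\le f_v\le2,\qquad\sum_vb_v\le3\bar w,\qquad b_v\ge\eta(w_v+\theta).
\]

The function $f$ seldom jumps across an edge. To see this, let $h_v=\log_2(n^2f_v)\in[0,2\ell]$. Since $f-\mathcal Af=\eta(g-\mathcal Af)\le\eta g$,
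\[
\sum_{uv\in\cE'}(f_u-f_v)(h_u-h_v)=\sum_v\deg'(v)(f-\mathcal Af)_v\,h_v\le6\eta\ell\bar w.
\]
Every term on the left is nonnegative, and a term with $f_u>2f_v$ is at least $f_u/2$. Therefore
\begin{equation}\label{eq:J}
J:=\sum_{(u,v):\;uv\in\cE',\;f_u>2f_v}f_u\le12\eta\ell\bar w.
\end{equation}

\emph{The procedure.} Give the edge $uv$ capacity $\xi_{uv}=f_u+f_v+\eta w_{uv}\le5$. As $\mathcal Af\le2f$ and $\eta w_v\le b_v$, we have $\sum_u\xi_{uv}\le4b_v$. Let $\phi=\eta/(72\ell)$. Start with $\tau=\cE'$ and apply the following operations for as long as either is possible.
\begin{itemize}
\item \emph{Cut.} If a component of $\tau$ with node set $S$ has a cut $(A,S\setminus A)$ of capacity less than $\phi\min\{b(A),b(S\setminus A)\}$, delete the edges of this cut.
\item \emph{Trim.} If $0<\deg_\tau(v)<\eta\deg'(v)$, delete the remaining edges at $v$.
\end{itemize}
Each operation deletes an edge, so the procedure stops. Property (2) then holds. Apply Fact~\ref{fact:cheeger} to each component, and use $\xi_{uv}\le5$ and $b_v\ge\eta\theta$. This gives $\ve L_\tau\succeq(\phi^2\eta\theta/40)\ve P_\tau$, which is (3). It remains to prove (1).

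\emph{The loss from cuts.} Let $X$ be the total capacity deleted by cuts. Charge each cut to the side with fewer nodes, with node $v$ paying at most $\phi b_v$. Whenever a node is charged, the size of its component at least halves. Thus
\begin{equation}\label{eq:X}
X\le3\phi\ell\bar w.
\end{equation}
The $w$-weight deleted by cuts is at most $X/\eta$.

\emph{The loss from trimming.} Let $U$ be the set of trimmed nodes, and put
\[
M=\sum_{v\in U}b_v,\qquad M_0=\sum_{v\in U}\deg'(v)g_v.
\]
The $w$-weight deleted by trimming is at most $M_0$. Let $Y$ be the sum of $f_u$ over all pairs $(u,v)$ such that $uv$ was deleted when $v$ was trimmed. We have
\begin{equation}\label{eq:three}
(1-\eta)M\le X+Y,\qquad Y\le2\eta M+J,\qquad(1-\eta)Y\le M-\eta M_0.
\end{equation}
For the first inequality, note that $v\in U$ had lost at least $(1-\eta)\deg'(v)$ edges before it was trimmed. Each of these was cut or was deleted by trimming its other endpoint, so it contributes its own summand $f_v$ to $X$ or to $Y$. For the second, at most $\eta\deg'(v)$ edges are deleted when $v$ is trimmed. Those with $f_u\le2f_v$ contribute at most $2\eta b_v$, and the others are counted in $J$. The third follows from $Y\le\sum_{v\in U}\deg'(v)(\mathcal Af)_v$ and the equation for $f$.

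The first two inequalities in~\eqref{eq:three} give $M\le2(X+J)$. The first and third give
\[
\eta M_0\le M-(1-\eta)^2M+X\le2\eta M+X.
\]
Hence $M_0\le4(X+J)+X/\eta$. By~\eqref{eq:J} and~\eqref{eq:X}, the total $w$-weight deleted is at most
\[
M_0+\frac X\eta\le4J+\frac{3X}\eta\le\Big(48\eta\ell+\frac{9\phi\ell}\eta\Big)\bar w=\Big(\frac{3}{25}+\frac18\Big)\bar w<\frac{\bar w}4.\qedhere
\]
\end{proof}

\subsection{Assembling the covering}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{Step 1: all but $2n$ edges.} Let $\mathcal F$ consist of the empty set and all blocks $\tau$ such that $\lambda_{\min+}(\ve L_\tau)\ge c_0/\ell^5$ and $\deg_\tau(v)\ge\eta\deg(v)$ on $\cV_\tau$. For every $w:\cE\to[0,1]$, some $\tau\in\mathcal F$ has
\[
w(\tau)-\tfrac34w(\cE)\ge-\tfrac34n.
\]
This follows from Lemma~\ref{lem:decomp} if $w(\cE)\ge n$, and the empty set works otherwise.

Apply the minimax theorem to the finite game between $\tau\in\mathcal F$ and $F\subseteq\cE$ with payoff $|\tau\cap F|-\frac34|F|$. Since the payoffs are rational, we obtain a rational probability distribution $\mu$ on $\mathcal F$ such that
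\[
\sum_{e\in F}\big(\mu\{\tau:e\in\tau\}-\tfrac34\big)\ge-\tfrac34n\qquad\text{for all }F\subseteq\cE.
\]
Let $\cE^*$ be the set of edges with $\mu\{\tau:e\in\tau\}<1/4$. Taking $F=\cE^*$ shows that $|\cE^*|\le2n$.

\emph{Step 2: the remaining nodes.} Let $Z_0=\cV$, and let $Z_1$ be the set of nodes all of whose edges lie in $\cE^*$. We construct blocks $\tau_1,\tau_2,\dots$ and sets $Z_{i+1}=Z_i\setminus\cV_{\tau_i}$, stopping at the first empty set. Write
\[
\nu_i=\sum_{v\in Z_i}\deg(v),\qquad q_i=\frac{\nu_i}{4n}\quad(i\ge1),\qquad q_0=1.
\]
Note that $\nu_1\le2|\cE^*|\le4n$. We will ensure that $\nu_{i+1}\le\nu_i/2$ for $i\ge1$. So the $q_i$ are nonincreasing, and $Z_i\ne\emptyset$ implies $i\le2\ell$.

Suppose that $Z_i\neq\emptyset$ has been constructed, with $i\ge1$. For each node $v$, let $\rho_v=q_i/q_j\le1$, where $j\le i$ is the largest index with $v\in Z_j$. Keep each node $u$ independently, with probability equal to the maximum of $\rho$ over $u$ and its neighbors. The expected number of kept nodes is at most
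\[
nq_i+\sum_{v\in Z_1}2\deg(v)\rho_v\le\frac{\nu_i}4+2\sum_{j=1}^i\nu_j\frac{\nu_i}{\nu_j}\le3i\nu_i.
\]
The number $D_v$ of kept neighbors of $v$ stochastically dominates a binomial variable with parameters $\deg(v)$ and $\rho_v$. Hence $\E[1/(1+D_v)]\le1/(\rho_v\deg(v))$. By Markov's inequality, some outcome has at most $9i\nu_i$ kept nodes and satisfies
\begin{equation}\label{eq:sample}
\sum_v\frac{\rho_v}{1+D_v}\le3B.
\end{equation}

Take the graph induced by the kept nodes in this outcome, and discard its isolated nodes. Since $\rho=1$ on $Z_i$, this graph contains every edge meeting $Z_i$. Apply Lemma~\ref{lem:decomp} with $w$ the indicator of these edges, and call the resulting block $\tau_i$. Here $\nu_i/2\le\bar w\le\nu_i$, so $\theta\ge1/(36\ell)$ and $\lambda_{\min+}(\ve L_{\tau_i})\ge c_0/(36\ell^6)$. No edge meeting $Z_{i+1}$ lies in $\tau_i$, so $\nu_{i+1}\le2\cdot\bar w/4\le\nu_i/2$, as required.

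When the construction ends, let $j(v)$ be the largest index with $v\in Z_{j(v)}$. If $v\in\cV_{\tau_i}$, then $j(v)\le i$ and $\deg_{\tau_i}(v)\ge\eta D_v\ge\eta(1+D_v)/2$. So~\eqref{eq:sample} gives
\begin{equation}\label{eq:level}
\sum_{v\in\cV_{\tau_i}}\frac{q_i}{q_{j(v)}\deg_{\tau_i}(v)}\le\frac{6B}\eta.
\end{equation}

\emph{Step 3: the covering and its rate.} Partition $\cE^*$ greedily into at most $2\Delta$ matchings. Let $T$ consist of
\begin{itemize}
\item the nonempty sets in the support of $\mu$, with weights $\mu(\tau)$;
\item the blocks $\tau_i$, with weights $q_i$;
\item the matchings, each with weight $1/(2\Delta)$.
\end{itemize}
Every edge is covered, and the total weight is at most $1+2+1=4$. We have $\ve P_\tau\succeq\ve L_\tau/(2\Delta)$ for every block, and $\ve P_\tau=\ve L_\tau/2$ for a matching. Therefore
\[
\E\ve P_\tau\succeq\frac14\Big(\frac{\ve L_{\cE\setminus\cE^*}}{8\Delta}+\frac{\ve L_{\cE^*}}{4\Delta}\Big)\succeq\frac{\ve L}{32\Delta},
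\]
which gives the claimed rate.

\emph{Step 4: the horizon.} The blocks containing $v$ have total weight at least $q_{j(v)}/4$. Indeed, if $j(v)=0$ then $v$ has an edge outside $\cE^*$, and otherwise $v$ lies in $\tau_{j(v)}$.

We bound the contributions of the three kinds of block to $\Phi(T)$. The first kind contributes at most $B/\eta$, by the definition of $\mathcal F$. By~\eqref{eq:level}, each $\tau_i$ contributes at most $24B/\eta$. The matchings contribute at most
\[
\sum_v\frac{\deg_{\cE^*}(v)}{2\Delta}\cdot\frac4{q_{j(v)}}
\le\frac2\Delta\Big(2|\cE^*|+\sum_{j\ge1:\,Z_j\ne\emptyset}\frac{\nu_j}{q_j}\Big)
\le\frac{8n(1+2\ell)}\Delta\le8(1+2\ell)B.
\]
Thus $\Phi(T)=O(\ell^2B)$. All nonzero eigenvalues of the blocks are $\Omega(\ell^{-6})$, so Proposition~\ref{prop:Phi} gives $H(T)=O(\ell^8B)$.
\end{proof}

\section{Speed and Accuracy of Forest Blocks}\label{sec:forest}

In a tree, one node can receive an accurate update only if many others receive inaccurate ones. To keep the horizon small, those nodes must be updated much more often by other blocks. Iterating this observation gives the tradeoff.

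\begin{proof}[Proof of Theorem~\ref{thm:forest}]
\emph{The bound on the rate.} Let $p_v=\mathbb P(v\in\cV_\tau)$, and label the nodes so that $p_1\ge\dots\ge p_n$. Since $\E\ve P_\tau\succeq\gamma(T)(\ve I-\ve 1\ve 1^\top/n)$ and $(\ve P_\tau)_{vv}\le1-1/n$, we have $\gamma(T)\le p_n$. Write $H=H(T)$, and note that $K\ge8$ because $H\ge1/4$. We claim that
\begin{equation}\label{eq:step}
p_{Kk}\le\frac{p_k}{2k^2}\qquad\text{for all integers }k\ge1\text{ with }Kk\le n.
\end{equation}

Call $v\in\cV_\tau$ a \emph{hub} of $\tau$ if $a_\tau(v)\le1/(8k)$. By Lemma~\ref{lem:local}, distinct hubs lie in distinct components, and each hub has at least $2k$ neighbors in $\tau$, all with $a_\tau\ge1/4$. At least $k$ of these neighbors $u$ have label greater than $k$, and hence $p_u\le p_k$. Proposition~\ref{prop:Phi} now gives
\begin{equation}\label{eq:hubs}
H\ge\E\sum_u\frac{a_\tau(u)}{p_u}\ge\frac k{4p_k}\,\E[\text{number of hubs of }\tau].
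\end{equation}

On the other hand, at most $16kH$ nodes have $\E_v[a_\tau(v)]>1/(16k)$. As $K\ge32H$, at least $16kH$ of the first $Kk$ nodes have $\E_v[a_\tau(v)]\le1/(16k)$. By Markov's inequality, each of them is a hub with probability at least $p_v/2\ge p_{Kk}/2$. So~\eqref{eq:hubs} yields $H\ge2k^2Hp_{Kk}/p_k$, which is~\eqref{eq:step}.

Let $k_i=\lfloor n/K^i\rfloor$. For $i\ge1$ we have $Kk_i\le k_{i-1}$, so $p_{k_{i-1}}\le p_{k_i}/k_i^2$ whenever $k_i\ge1$. Multiplying these inequalities proves~\eqref{eq:forest}.

\emph{The construction.} Let $\cV=\{1,\dots,s^h\}$, $A_i=\{1,\dots,s^i\}$ and $q_i=s^{-i(i-1)}$. Take the following blocks:
\begin{itemize}
\item one star spanning $A_1$, with weight $q_1=1$;
\item for $2\le i\le h$ and each $v\in A_i\setminus A_{i-1}$, the star with center $v$ and leaves $A_{i-1}$, with weight $q_i$;
\item every single edge, with weight $q_h/n^2$.
\end{itemize}
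The total weight is at most $1+\sum_{i\ge2}s^{-i(i-2)}+\frac12\le3$. The blocks containing a given node of $A_i$ have total weight at least $q_i$.

The first star contributes at most $s$ to $\Phi(T)$, and the single edges contribute at most $1$. At level $i\ge2$, the centers contribute at most $s^i/s^{i-1}=s$, and the leaves at most $s^iq_i\cdot s^{i-1}/q_{i-1}=s$. Hence $\Phi(T)\le2hs$, and Proposition~\ref{prop:Phi} gives $H(T)\le10hs$.

Finally, let $\ve x\perp\ve 1$, and let $t$ be the mean of $\ve x$ on $A_{h-1}$. The level $h$ star with center $v$ satisfies
\[
\ve x^\top\ve P_\tau\ve x=\sum_{u\in A_{h-1}}(x_u-t)^2+\frac{s^{h-1}}{s^{h-1}+1}(x_v-t)^2.
\]
The sum of these expressions over $v\in A_h\setminus A_{h-1}$ is at least $\frac12\norm{\ve x-t\ve 1}^2\ge\frac12\norm{\ve x}^2$. Thus $\gamma(T)\ge q_h/6=n^{1-h}/6$.
\end{proof}

\section{Conclusions}

With uncorrelated edge errors of unit variance and freely chosen sampling frequencies, the best horizon of block gossip has order $\sum_v1/\deg(v)$ on every connected simple graph. Algebraic connectivity, which governs the earlier bound, does not enter. Independent edge sets and paths always leave an error of order $n$. Trees come within a logarithmic factor of the optimum, but can need superpolynomial time to do so. Unrestricted blocks come within a polylogarithmic factor at rate $\Omega(\alpha(\cG)/\Delta)$.

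We do not know whether the factor $\log^8n$ in Theorem~\ref{thm:fast} can be replaced by a constant. Our constructions are also existence results that use global knowledge of the graph and unequal sampling frequencies. It remains open to find such coverings by a distributed algorithm, and to determine the best horizon of a uniformly sampled row paving.

\end{document}
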